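# Monotone Relevant Sets & Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\delta$-relevant set explains a prediction with precision at least $\delta$, but it can lose this property when features are added to it. Izza et al. restored monotonicity, and with it hitting set duality, by adopting a criterion that no longer guarantees precision. This paper asks which classifiers admit explanations that are at once monotone, precise and short. The answer is: the decision lists of small width. First, the paper shows that if instances have such explanations of size $k$, under any distribution and for any $\delta>1/2$, then on those instances the classifier is a decision list of width $O(k^2\log(md))$. Here $m$ is the number of features and $d$ bounds the domain sizes. Conversely, a decision list of width $k$ has such explanations of size $k$ under some distribution. Second, the paper proves that the width bound is optimal up to a constant factor. Third, for uniform boolean features, explanations of size $k$ for all instances yield a decision tree of depth $O(k^4\log k)$, and the exponent cannot be lowered below 3. Finally, over larger domains, decision lists cannot be replaced by decision trees, even approximately.

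## 1 Introduction

A PI-explanation [18] is a minimal set of features whose values force a prediction. PI-explanations can be long, which motivates probabilistic relaxations such as Anchors [16] and $\delta$-relevant sets [20]. These require only that the prediction hold with conditional probability, or *precision*, at least $\delta$. However, precision is not monotone: a superset of a $\delta$-relevant set need not be $\delta$-relevant. Monotonicity is what allows a minimal explanation to be found by deleting one feature at a time. It is also necessary for the hitting set duality between explanations and contrastive explanations [10].

Izza, Ignatiev, Narodytska, Cooper and Marques-Silva [11] recover both properties with I$\delta$-relevant sets, which bound a joint probability of error instead of a conditional one. The cost is the guarantee on precision. With uniform boolean features and tolerance $0.05$, any five features pass the test, whatever the classifier.

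This raises a question about all possible definitions. Suppose a criterion is monotone and does guarantee precision. For which classifiers can its explanations be short?

There is a single most permissive criterion of this kind. It accepts a set when all of its supersets are $\delta$-relevant, and we call such a set *H$\delta$-relevant*. For $1/2<\delta<1$, the paper obtains the following results.

First, on the instances that have an H$\delta$-relevant set of size at most $k$, the classifier agrees with a decision list (DL) of width at most $5k^2\log(md+1)$ (Proposition 3). Nothing is assumed about the classifier, the number of classes or the distribution. Conversely, each DL of width $k$ has H$\delta$-relevant sets of size $k$ under a suitable distribution (Proposition 4).

Second, both the square and the logarithm are needed, already for the uniform distribution (Proposition 6).

Third, for two classes and uniform boolean features, H$\delta$-relevant sets of size $k$ for all instances yield a decision tree (DT) of depth $O(k^4\log k)$, and hence PI-explanations of that size (Proposition 8). In this setting, a monotone and precise relaxation can save only a polynomial amount in worst-case explanation size. A nearly cubic saving does occur (Proposition 9).

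Fourth, over domains of polynomial size, almost all instances can have H$\delta$-relevant sets of constant size although every DT of sublinear depth has error close to $1/2$ (Proposition 10).

**Related work.** Earlier work on the non-monotonicity of precision concerns computation. Arenas et al. [1] prove that subset-minimal $\delta$-relevant sets are hard to find for DTs. Bassan et al. [3] obtain monotonicity by averaging over instances, which gives global explanations. Closure under supersets was proposed by Xue et al. [21], under the name *stability*, for explanations that mask the omitted features. This corresponds to H$\delta$-relevance under a product distribution concentrated on the masking value. Their work certifies bounded-radius relaxations of stability by smoothing the classifier.

For exact explanations, the structural question has classical answers. PI-explanations of size $k$ for all instances give a DT of depth $k^2$ (see [6]), and short ones for most instances give an approximating shallow DT [19, 5]. The classical argument uses the fact that exact explanations of different classes contradict each other, which fails for H$\delta$-relevant sets. For uniform boolean features, Huang's sensitivity theorem [9] and the relations in [6] would give PI-explanations of size $O(k^5)$ and depth $O(k^6)$. Proposition 8 improves both bounds.

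Several tools are borrowed. Proposition 2 is an analogue of the no-clash condition in machine teaching [12]. The halving step of Proposition 3 follows an idea used by Yannakakis [22] and, for symmetric alternation, by Cai [7]. Proposition 5 builds on the random tournaments of Erdős [8]. Other sources are credited where they are used.

**Organization.** Section 2 fixes notation. Section 3 introduces H$\delta$-relevant sets. Section 4 proves the characterization by DLs and its optimality. Section 5 studies when DLs can be replaced by DTs. Section 6 concludes.

## 2 Preliminaries

**Classifiers & explanations.** The features are $\mathcal F=\{1,\dots,m\}$. Feature $i$ has a domain $\mathbb D_i$ with $2\le|\mathbb D_i|\le d$, and $\mathbb F=\mathbb D_1\times\dots\times\mathbb D_m$. A classifier is a map $\kappa:\mathbb F\to\mathcal K$. For $\mathbf v\in\mathbb F$ and $\mathcal S\subseteq\mathcal F$, the *cube* $[\mathbf v,\mathcal S]$ is $\{\mathbf x\in\mathbb F:\mathbf x_{\mathcal S}=\mathbf v_{\mathcal S}\}$. A PI-explanation of $\mathbf v$ is a minimal $\mathcal S$ such that $\kappa$ is constant on $[\mathbf v,\mathcal S]$. We write $\log$ for the logarithm in base 2.

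**Relevant sets.** Let $\mu$ be any distribution on $\mathbb F$. An *instance* is a point of positive probability. Throughout, $1/2<\delta<1$.

**Definition 1** ($\delta$-relevant set [20]). A set $\mathcal S$ is $\delta$-relevant for an instance $\mathbf v$ if
$$\Pr\nolimits_{\mathbf x\sim\mu}\big(\kappa(\mathbf x)=\kappa(\mathbf v)\mid \mathbf x_{\mathcal S}=\mathbf v_{\mathcal S}\big)\ge\delta .$$

**Decision lists & trees.** A *term* is a conjunction of literals $x_i\in\mathbb E_i$, with $\mathbb E_i\subseteq\mathbb D_i$. Its *width* is the number of features it mentions. A DL [17] is a sequence of rules, each made of a term and a class, with the last term empty. It gives a point the class of the first rule whose term the point satisfies. The width of a DL is the largest width of its terms, and the number of rules is not restricted. In a DT, each internal node tests one feature.

**Running example.** Let every domain be $\{1,\dots,d\}$, with $d\ge m/(1-\delta)$, and let $\mu$ be uniform. A feature is *on* if its value is 1, and *off* otherwise. For all $\mathbf v$ and $\mathcal T$, the union bound gives
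$$\Pr\big(\text{all features outside }\mathcal T\text{ are off}\mid\mathbf x_{\mathcal T}=\mathbf v_{\mathcal T}\big)\ge 1-m/d\ge\delta. \tag{1}$$

**Example 1.** Let $\kappa_1$ be the parity of the index of the first feature that is on, or 0 if there is none. Let $\kappa_2$ be the parity of the number of features that are on. By (1), for both classifiers every instance has a $\delta$-relevant set of size at most 1: take the empty set for class 0, and the first feature that is on for class 1. Yet $\kappa_1$ is a DL of width 1, whereas $\kappa_2$ needs width $m$, since any satisfiable term that omits a feature is satisfied by points of both classes. Thus short $\delta$-relevant sets alone do not bound the width.

## 3 Monotone & Precise Relevant Sets

An explanation criterion specifies, for each instance, a family of accepted feature sets. The family is *monotone* if it is closed under supersets, and *precise* if all its members are $\delta$-relevant. The family of all hitting sets of a collection is always monotone. Hence any criterion that obeys a hitting set duality is monotone.

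**Definition 2** (H$\delta$-relevant set). A set $\mathcal S$ is hereditarily $\delta$-relevant, or H$\delta$-relevant, for $\mathbf v$ if every $\mathcal T\supseteq\mathcal S$ is $\delta$-relevant for $\mathbf v$.

**Proposition 1.** *The H$\delta$-relevant sets of an instance form its largest monotone and precise family. They are exactly the hitting sets of $\{\mathcal Y:\mathcal F\setminus\mathcal Y\text{ is not }\delta\text{-relevant}\}$.*

*Proof.* The family is monotone and precise by definition. If $\mathcal S$ belongs to a monotone and precise family, then so do its supersets, and so $\mathcal S$ is H$\delta$-relevant. The second claim holds because $\mathcal S\subseteq\mathcal F\setminus\mathcal Y$ iff $\mathcal S$ misses $\mathcal Y$. $\square$

A limitation of H$\delta$-relevant sets therefore applies to every monotone and precise criterion.

**Example 2.** For $\kappa_1$, take the first feature that is on, or the empty set if there is none. By (1), this set is H$\delta$-relevant. In contrast, a PI-explanation of an all-off instance contains every odd feature. For $\kappa_2$ and the all-on instance, each $\mathcal F\setminus\{i\}$ has precision $1/d<\delta$, and so $\mathcal F$ is the only H$\delta$-relevant set.

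Monotonicity is a condition on a single instance. Together with precision, it also constrains pairs of instances.

**Proposition 2.** *Let $\mathcal S$ and $\mathcal T$ be H$\delta$-relevant for $\mathbf v$ and $\mathbf w$, respectively, with $\kappa(\mathbf v)\ne\kappa(\mathbf w)$. Then $\mathbf w\notin[\mathbf v,\mathcal S]$ or $\mathbf v\notin[\mathbf w,\mathcal T]$.*

*Proof.* Otherwise $[\mathbf v,\mathcal S\cup\mathcal T]=[\mathbf w,\mathcal S\cup\mathcal T]$. In this cube, two different classes would each have conditional probability at least $\delta>1/2$. $\square$

## 4 Relevant Sets & DLs

This section converts explanations into a DL, proves a converse, and shows that the conversion is optimal.

**From relevant sets to DLs.**

**Proposition 3.** *Let $X$ be a set of instances, each with an H$\delta$-relevant set of size at most $k$, and let $w=5k^2\log(md+1)$.*

*(a) For every nonempty $Y\subseteq X$, there is a cube $Q$ fixing at most $w$ features such that $Q\cap Y$ is nonempty and $\kappa$ is constant on $Q\cap Y$.*

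*(b) Some DL of width at most $w$ agrees with $\kappa$ on $X$.*

*Proof.* For each $\mathbf v\in X$, fix an H$\delta$-relevant set $\mathcal S(\mathbf v)$ of size at most $k$, and say that $\mathbf v$ *owns* the cube $[\mathbf v,\mathcal S(\mathbf v)]$. The number $N$ of owned cubes is at most $(md+1)^k$. Since $\delta>1/2$, all owners of a cube have the same class, which we call the class of the cube.

Two owned cubes are *rivals* if their classes differ. A cube $C$ *beats* a rival $C'$ if $C$ contains no owner of $C'$. Of any two rivals, at least one beats the other. Otherwise each would contain an owner of the other, contradicting Proposition 2.

To prove (a), we maintain a nonempty set $Z$, initially $Y$. A cube is *live* if it has an owner in $Z$. Let $P$ be the number of unordered pairs of live rivals. While $P>0$, perform the following round.

1. Split the classes into two groups so that at least $P/2$ of these pairs are separated. A random split achieves this in expectation. Let $A$ and $B$ be the sets of live cubes of the two groups, so that $|A||B|\ge P/2$.
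2. Exchanging $A$ and $B$ if needed, assume that the cube from $A$ beats the cube from $B$ in at least half of the pairs in $A\times B$. Pick $C\in A$ that beats at least $|B|/2$ members of $B$.
3. Replace $Z$ by $Z\cap C$.

The new $Z$ is nonempty, because $C$ was live and contains its owners. The cubes beaten by $C$ are no longer live, and no cube becomes live. Hence $P$ drops by at least $|A||B|/2\ge P/4$.

If $t\ge1$ rounds are performed, then $P\ge1$ before the last one, and so $(3/4)^{t-1}N^2/2\ge1$. This gives $t\le5\log N$. Let $Q$ be the intersection of the chosen cubes, or $\mathbb F$ if there are none. It fixes at most $5k\log N\le w$ features, and $Q\cap Y$ is the final $Z$. Each point of $Z$ owns a live cube of its own class, and $P=0$. Thus $\kappa$ is constant on $Z$.

For (b) we use Rivest's covering procedure [17]. Start with $Y=X$. Append the rule given by (a), remove $Q\cap Y$ from $Y$, and repeat until $Y$ is empty. End with any default rule. $\square$

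Two consequences follow. If the instances with an H$\delta$-relevant set of size at most $k$ have probability $1-\epsilon$, then $\kappa$ is $\epsilon$-close under $\mu$ to a DL of width $w$. If $X=\mathbb F$, then by (a) at least one instance has a PI-explanation of size at most $w$.

**From DLs to relevant sets.**

**Proposition 4.** *If $\kappa$ is a DL of width $k$, then there is a distribution of full support under which every instance has an H$\delta$-relevant set of size at most $k$.*

*Proof.* Let $r(\mathbf x)$ be the index of the first rule satisfied by $\mathbf x$. Let $\Lambda=|\mathbb F|/(1-\delta)$, and let $\mu(\mathbf x)$ be proportional to the weight $\Lambda^{r(\mathbf x)}$. Given $\mathbf v$ with $r(\mathbf v)=j$, let $\mathcal S$ be the features of rule $j$, and let $\mathcal T\supseteq\mathcal S$. Every $\mathbf x\in[\mathbf v,\mathcal T]$ satisfies rule $j$, so those with $\kappa(\mathbf x)\neq\kappa(\mathbf v)$ have $r(\mathbf x)<j$. Their total weight is at most $|\mathbb F|\Lambda^{j-1}=(1-\delta)\Lambda^j$, while $\mathbf v$ alone has weight $\Lambda^j$. $\square$

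Let $h(\kappa)$ be the least $k$ such that, under some distribution of full support, every instance has an H$\delta$-relevant set of size at most $k$. Let $\operatorname{dl}(\kappa)$ be the least width of a DL for $\kappa$. Propositions 3 and 4 give
$$h(\kappa)\ \le\ \operatorname{dl}(\kappa)\ \le\ 5\,h(\kappa)^2\log(md+1). \tag{2}$$

**Optimality of the width.** One might hope to obtain a DL just by sorting the explanations. The obstacle is that the relation "beats" can have cycles. We now show that this obstacle accounts for the whole gap in (2).

A *league* consists of *players*, each having a class in $\{0,1\}$ and a set of $k$ features. Of any two players of different classes, exactly one *defeats* the other. A player is *heavy* for $\mathcal U\subseteq\mathcal F$ if at least $k/2$ of its features lie in $\mathcal U$.

**Proposition 5.** *There are absolute constants $c_0,m_0>0$ such that, for all $k\ge1$ and $m\ge\max(m_0,k^{10})$, there are integers $r$ and $t\ge c_0k^2\log m$, and a league with the following properties.*

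- *(L1) Distinct players share fewer than $k/2$ features.*
- *(L2) If $|\mathcal U|\le t$, then fewer than $r$ players are heavy for $\mathcal U$.*
- *(L3) For each class $c$, each set $\mathcal Z$ of at most $t+rk$ features, and each set $A$ of at most $r$ players of class $1-c$, some player of class $c$ has no feature in $\mathcal Z$ and defeats every member of $A$.*

(A random league has these properties. The calculation is given in the supplementary material.)

**Proposition 6.** *Let $k\ge1$, $m\ge\max(m_0,k^{10})$ and $d=\lceil m/(1-\delta)\rceil$. There is a two-class classifier on $\{1,\dots,d\}^m$ with $\operatorname{dl}(\kappa)>c_0k^2\log m$ such that, under the uniform distribution, every instance has an H$\delta$-relevant set of size at most $4k$.*

*Proof.* We use the league of Proposition 5 and the terminology of the running example. A player is *active* at $\mathbf x$ if all its features are on. Let $G(\mathbf x)$ be the digraph on the active players, with an arc from $a$ to $b$ when $a$ defeats $b$. Define $\kappa(\mathbf x)=1$ iff $G(\mathbf x)$ is acyclic and has a source of class 1. Players of different classes are adjacent, so all sources have the same class. Hence, if $G(\mathbf x)$ is acyclic and nonempty, then $\kappa(\mathbf x)$ is the class of any source.

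*Short explanations.* A shortest directed cycle of $G(\mathbf v)$ has length 4. Indeed, on a longer cycle $a_1a_2a_3a_4\cdots$, the arc between $a_1$ and $a_4$ creates a shorter one. Choose $\mathcal S$ as follows.

- If $G(\mathbf v)$ has a directed cycle, take the features of the players on a 4-cycle.
- If $G(\mathbf v)$ is acyclic and nonempty, take the features of a source.
- If $G(\mathbf v)$ is empty, take $\mathcal S=\emptyset$.

Let $\mathcal T\supseteq\mathcal S$, and let $\mathbf x\in[\mathbf v,\mathcal T]$ have all features outside $\mathcal T$ off. Then $G(\mathbf x)$ is an induced subgraph of $G(\mathbf v)$ that contains the chosen players. In each case $\kappa(\mathbf x)=\kappa(\mathbf v)$. By (1), $\mathcal S$ is H$\delta$-relevant.

*Large width.* Suppose that a DL of width at most $t$ computes $\kappa$. Call $\mathbf x$ acyclic if $G(\mathbf x)$ is. Such points exist, e.g. an all-off point. Consider the first rule satisfied by some acyclic point $\mathbf v$. All acyclic points that satisfy this rule receive its class.

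Let $\mathcal W$ be the features of the rule, and let $\mathcal U\subseteq\mathcal W$ be those that are on in $\mathbf v$. Let $\mathcal Z$ consist of $\mathcal W$ and the features of all players heavy for $\mathcal U$. By (L2), $|\mathcal Z|\le t+rk$. Fix either class $c$. By (L3), some player $a$ of class $c$ avoids $\mathcal Z$ and defeats all heavy players of class $1-c$. Let $\mathbf x$ agree with $\mathbf v$ on $\mathcal W$, have the features of $a$ on, and have all remaining features off. Then $\mathbf x$ satisfies the rule.

Let $b\ne a$ be active at $\mathbf x$. By (L1), more than $k/2$ of its features lie in $\mathcal U$, so $b$ is heavy. It therefore shares no feature with $a$, and so all its features lie in $\mathcal U$. Thus $G(\mathbf x)-a$ is a subgraph of $G(\mathbf v)$ made of heavy players, and $a$ is a source of $G(\mathbf x)$. It follows that $\mathbf x$ is acyclic and $\kappa(\mathbf x)=c$. The rule is thus satisfied by acyclic points of both classes, a contradiction. $\square$

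For fixed $\delta$ we have $\log(md+1)=O(\log m)$ here, so Proposition 3 is optimal up to a constant factor. The same proof applies to boolean features that are on independently with probability $(1-\delta)/m$. Hence the bound is also optimal for $d=2$.

## 5 Relevant Sets & DTs

This section assumes the uniform distribution, as in [11, 20], and two classes. By Example 2, short H$\delta$-relevant sets do not in general imply short PI-explanations. We show that they do when features are boolean and all instances are explained.

**Boolean features.** Fix $k\ge2$. Call $\kappa:\{0,1\}^m\to\{0,1\}$ *$k$-explained* if every instance has an H$\delta$-relevant set of size at most $k$. This property is preserved when some features are fixed to constants: remove them from each explanation, and apply Definition 2 to the supersets that contain them.

A set $\mathcal M\subseteq\mathcal F$ is *unavoidable* if every cube $[\mathbf x,\mathcal F\setminus\mathcal M]$ contains both classes. A cube on which $\kappa$ is constant must fix a feature of each unavoidable set. The next result removes the dependence on $m$ from Proposition 3, using a sample compression argument in the style of [15].

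**Proposition 7.** *Let $\kappa$ be $k$-explained, and let $w=\lfloor120k^2\log k\rfloor$. For every distribution on unavoidable sets of size at most $k^2$, some feature belongs to the random set with probability greater than $1/(2w)$.*

*Proof.* Suppose not. Draw $R=k^{20}$ independent sets $\mathcal M_1,\dots,\mathcal M_R$, and fix all features outside their union to 0. The resulting classifier is $k$-explained and has at most $k^{22}$ features. By Proposition 3(a), it is constant on a cube that fixes a set $\mathcal H$ of at most $5k^2\log(2k^{22}+1)\le120k^2\log k$ features. So, for every outcome of the draw, some subset $\mathcal H$ of the union, of size at most $w$, hits all the $\mathcal M_j$.

Such a set is described by a list of at most $w$ pairs $(j,p)$, each naming the $p$-th smallest feature of $\mathcal M_j$, if there is one. There are at most $(k^{22}+1)^w$ lists. Fix a list, and condition on the at most $w$ sets it mentions. Each remaining set meets the described $\mathcal H$ independently, with probability at most $1/2$. Therefore
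$$1\le(k^{22}+1)^w\,2^{-(R-w)} .$$
This implies $k^{20}\le24w\log k\le2880k^4$, which is false for $k\ge2$. $\square$

We also use Huang's theorem [9]: if at every point at most $s$ single-feature flips change the value of a boolean function, then its degree as a real multilinear polynomial is at most $s^2$. Building a DT by hitting maximal monomials is an idea of Nisan and Smolensky (see [6]). Related arguments appear in [13, 14].

**Proposition 8.** *Every $k$-explained classifier has a DT of depth $O(k^4\log k)$. Hence every instance has a PI-explanation of size $O(k^4\log k)$. The implied constant is absolute.*

*Proof.* If flipping feature $i$ changes the class of $\mathbf v$, then $\mathcal F\setminus\{i\}$ has precision $1/2$, so $i$ belongs to every H$\delta$-relevant set of $\mathbf v$. There are thus at most $k$ such features, and $\kappa$ has degree at most $k^2$.

Write $f=(-1)^\kappa=\sum_{\mathcal A}\hat f(\mathcal A)\prod_{i\in\mathcal A}y_i$, where $y_i=1-2x_i$. Let $\Sigma(\kappa)$ be the family of all subsets of sets with a nonzero coefficient. As a multilinear polynomial in the $x_i$, $f$ has integer coefficients. Hence each $\hat f(\mathcal A)$ is an integer multiple of $2^{-k^2}$. By Parseval's identity at most $4^{k^2}$ coefficients are nonzero, and so
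$$1\le|\Sigma(\kappa)|\le8^{k^2}.$$

Suppose that $\kappa$ is not constant. Then each maximal member $\mathcal M$ of $\Sigma(\kappa)$ is nonempty. By maximality, fixing the features outside $\mathcal M$ leaves its nonzero coefficient unchanged. Thus $\mathcal M$ is unavoidable.

For each $\mathcal A\in\Sigma(\kappa)$ choose a maximal member $\mathcal M(\mathcal A)\supseteq\mathcal A$, and apply Proposition 7 to $\mathcal M(\mathcal A)$ with $\mathcal A$ uniform. We get a feature $i$ that lies in $\mathcal M(\mathcal A)$ for more than $|\Sigma(\kappa)|/(2w)$ sets $\mathcal A$. For these sets, $\mathcal A\cup\{i\}\in\Sigma(\kappa)$. The map $\mathcal A\mapsto\mathcal A\cup\{i\}$ is at most two-to-one, so at least a fraction $1/(4w)$ of the members of $\Sigma(\kappa)$ contain $i$.

Test feature $i$ at the root. Each of the two restrictions $\kappa'$ is $k$-explained and satisfies $\Sigma(\kappa')\subseteq\{\mathcal A\in\Sigma(\kappa):i\notin\mathcal A\}$. Recursing, $|\Sigma|$ is multiplied by at most $1-1/(4w)$ at each level. The depth is therefore at most $4wk^2\ln8=O(k^4\log k)$. Finally, the features on the path of an instance contain a PI-explanation. $\square$

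**A cubic gap.** Balodis et al. [2] prove the following for infinitely many $u$. There is a DNF $g$ of width at most $u$, in which no point satisfies two terms, and a point $\mathbf z$ with $g(\mathbf z)=0$ all of whose PI-explanations have size at least $u^2/\operatorname{polylog}u$. We apply to $g$ the copying construction of Ben-David et al. [4], with logarithmically many copies.

**Proposition 9.** *For each fixed $\delta$ and infinitely many $k$, some $k$-explained classifier has an instance all of whose PI-explanations have size at least $k^3/\operatorname{polylog}k$.*

*Proof.* Let $r=2\lceil\log(2u/(1-\delta))\rceil$ and $k=ru$. A point consists of $u$ blocks, and each block consists of $r$ inputs to $g$, called copies. A block *fires* if some term of $g$ is satisfied by all its copies. Let $\kappa=1$ iff some block fires.

An instance of class 1 is explained exactly by the at most $ru$ features that make one block fire.

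Let $\kappa(\mathbf v)=0$. In each block, at most one term is satisfied by more than $r/2$ copies. If there is such a term, some copy violates it, and we put in $\mathcal S$ one feature witnessing this violation. Thus $|\mathcal S|\le u$.

Condition on $\mathbf x_{\mathcal T}=\mathbf v_{\mathcal T}$ for some $\mathcal T\supseteq\mathcal S$, and fix a block. Let $p_j(\tau)$ be the probability that copy $j$ satisfies the term $\tau$. The copies are independent, and $\prod_jp_j(\tau)=0$ for the term singled out above. Any other term is violated in $\mathbf v$ by at least $r/2$ copies, and $p_j(\tau)\le1/2$ for each of these. Hence the block fires with probability at most
$$\sum_\tau\prod_{j=1}^rp_j(\tau)\le2^{1-r/2}\sum_\tau p_1(\tau)\le2^{1-r/2}\le\frac{1-\delta}{u}.$$
The second inequality uses that no point satisfies two terms. By a union bound over the blocks, $\mathcal S$ is H$\delta$-relevant.

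Now take the instance in which all copies equal $\mathbf z$, and any PI-explanation of it. In a given block, let $I$ be the positions that are fixed in at least one copy. If some $\mathbf y$ with $g(\mathbf y)=1$ agreed with $\mathbf z$ on $I$, then setting all copies of the block to $\mathbf y$ would change the class. So $|I|\ge u^2/\operatorname{polylog}u$ in each of the $u$ blocks. $\square$

**Explaining most instances.** The classifiers of Example 1 and Proposition 6 predict class 0 with probability at least $\delta$. One might therefore suspect that DLs are needed only for rare instances, and that shallow DTs suffice for approximation, as they do for exact explanations [19, 5]. This is false. In the construction below, fixing an explanation leaves a statistical trace, which the classifier can detect whichever other features are fixed.

**Proposition 10.** *For every $\epsilon>0$ there are $k$, $\lambda$ and $\rho>0$, depending only on $\epsilon$ and $\delta$, such that for all large $m$ some classifier with domains of size $2m^{\lambda+1}$ has both of the following properties.*

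*(a) At least a fraction $1-\epsilon$ of the instances have an H$\delta$-relevant set of size at most $k$.*

*(b) Every DT of depth at most $\rho m$ misclassifies at least a fraction $1/2-\epsilon$ of the instances.*

*Proof.* We may assume $\epsilon\le1-\delta$. Set
$$\alpha=\lceil\ln(4/\epsilon)\rceil,\quad\beta=\frac{\epsilon}{4\alpha},\quad\gamma=\frac\beta4,\quad\lambda=\Big\lceil\frac{20\alpha^2}{\epsilon^2\gamma^2}\Big\rceil,\quad k=2\lambda+1,\quad\rho=\frac\epsilon\alpha .$$

The value of feature $i$ consists of a number $a_i\in\{1,\dots,m\}$, a bit $b_i$, and $\lambda$ *pointers*, each an element of $\mathcal F$. Feature $i$ is a *mark* if $a_i\le\alpha$. For $\mathcal T\subseteq\mathcal F$, let $\ell^{\mathcal T}_{\mathbf x}(j)$ be the number of pointers to $j$ held by features in $\mathcal T$, divided by $\lambda$. The *load* of $j$ is $\ell_{\mathbf x}(j)=\ell^{\mathcal F}_{\mathbf x}(j)$.

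A mark is a *candidate* if its load is at most $\beta$ below the largest load of a mark. Define $\kappa(\mathbf x)=b_j$, where $j$ is the first candidate. If there is no mark, let $\kappa(\mathbf x)=0$.

*Good instances.* Call $\mathbf v$ good if:

- (G1) it has at least one mark and at most $4\alpha/\epsilon$ marks;
- (G2) each mark $j$ has $|\ell_{\mathbf v}(j)-1|\le\gamma$;
- (G3) for every $\mathcal T$, fewer than $\beta m$ features $j$ have $\ell^{\mathcal T}_{\mathbf v}(j)>|\mathcal T|/m+\gamma$.

There is no mark with probability at most $e^{-\alpha}\le\epsilon/4$. With Markov's inequality, (G1) thus fails with probability at most $\epsilon/2$. Each load has mean 1 and variance at most $1/\lambda$, and is independent of the marks. By Chebyshev's inequality, (G2) fails with probability at most $\alpha/(\lambda\gamma^2)\le\epsilon/4$.

If (G3) fails, there are sets $\mathcal T$ and $\mathcal J$ such that the number of pointers from $\mathcal T$ to $\mathcal J$ exceeds its mean by at least $\beta\gamma\lambda m$. For fixed sets, this number is a sum of at most $\lambda m$ independent indicators. By Hoeffding's inequality, (G3) fails with probability at most $4^me^{-2\beta^2\gamma^2\lambda m}\le(4/e^2)^m$, which is below $\epsilon/4$ for large $m$. So at least a fraction $1-\epsilon$ of the instances are good.

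*Proof of (a).* Let $\mathbf v$ be good, with first mark $j^*$. By (G2) all marks are candidates, so $\kappa(\mathbf v)=b_{j^*}$. Let $\mathcal S$ consist of $j^*$ and all features that point to it. By (G2), $|\mathcal S|\le k$.

Let $\mathcal T\supseteq\mathcal S$ and $\theta=1-|\mathcal T|/m$, and draw $\mathbf x$ uniformly from $[\mathbf v,\mathcal T]$. Then $\ell_{\mathbf x}(j)=\ell^{\mathcal T}_{\mathbf v}(j)+\xi_j$, where $\xi_j$ has mean $\theta$ and variance at most $1/\lambda$, and is independent of the marks of $\mathbf x$. Call a mark of $\mathbf x$ *old* if it lies in $\mathcal T$, and *new* otherwise. Consider three events.

1. Some mark $j$ has $|\xi_j-\theta|>\gamma$. The expected number of marks is at most $5\alpha/\epsilon$, so this has probability at most $5\alpha/(\epsilon\lambda\gamma^2)\le\epsilon/4$.
2. Some new mark $j$ has $\ell^{\mathcal T}_{\mathbf v}(j)>1-\theta+\gamma$. By (G3), this has probability at most $\alpha\beta=\epsilon/4$.
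3. There is a new mark and $\theta\le2\beta$. This has probability at most $2\alpha\beta=\epsilon/2$.

With probability at least $1-\epsilon\ge\delta$, none of these occurs. Since $\mathcal T$ retains all pointers of $\mathbf v$ to $j^*$, we then have
$$\ell_{\mathbf x}(j^*)\ge1+\theta-2\gamma,\qquad\ell_{\mathbf x}(j)\le\begin{cases}1+\theta+2\gamma&\text{for old marks }j,\\1+2\gamma&\text{for new marks }j.\end{cases}$$
As $4\gamma=\beta$, the mark $j^*$ is a candidate. If a new mark exists, then $\theta>2\beta$, so its load is more than $\beta$ below that of $j^*$ and it is not a candidate. No old mark precedes $j^*$. Hence $\kappa(\mathbf x)=b_{j^*}=\kappa(\mathbf v)$, and $\mathcal S$ is H$\delta$-relevant.

*Proof of (b).* Each feature that a DT tests for the first time is a mark with probability $\alpha/m$, whatever the outcomes of the earlier tests. Let $E$ be the event that $\mathbf x$ has a mark but its path tests none. Then $\Pr(E)\ge1-\epsilon/4-\rho\alpha\ge1-2\epsilon$. Flipping the bits $b_j$ of all marks is an involution on $E$ that preserves the path and changes $\kappa$. So the DT errs on exactly half of $E$. $\square$

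## 6 Conclusions

Monotonicity was introduced into relevant sets for algorithmic reasons [11]. This paper shows that, once precision is also required, it restricts the classifier itself. Short explanations of this kind exist under some distribution exactly when the classifier is a DL of small width, in the sense of (2), and the gap in (2) cannot be narrowed by more than a constant factor. The restriction applies to every precise notion of explanation that obeys a hitting set duality.

Two questions remain open for uniform boolean features. The exponent relating H$\delta$-relevant sets to PI-explanations lies between 3 and 4, and its value is not determined here. Moreover, Proposition 10 uses domains of polynomial size. It does not decide whether, for boolean features, explanations of size $k$ for most instances yield an approximating DT of depth polynomial in $k$.

## Supplementary Material

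### Proofs

**Existence of leagues (Proposition 5).**

*Proof.* Set
$$n=\lfloor m/k\rfloor,\qquad M=\lceil n^{k/16}\rceil,\qquad r=\Big\lceil\frac{k\log n}{32}\Big\rceil,\qquad t=\Big\lfloor\frac{rk}{32}\Big\rfloor .$$
All estimates below hold for large $m$, uniformly over $1\le k\le m^{1/10}$. We have $n\ge m^{4/5}$, and so $k\le n^{1/8}$ and $m+1\le n^2$. Moreover, $t+rk\le k^2\log n\le\sqrt n$, and $t\ge c_0k^2\log m$ for an absolute constant $c_0>0$.

Choose $k$ disjoint groups of $n$ features, and create $M$ players of each class. Each player picks one feature uniformly from each group. For each pair of players of different classes, a fair coin decides which defeats the other. All choices are independent.

*(L1).* Two given players share at least $k/2$ features with probability at most $2^kn^{-k/2}$. So (L1) fails with probability at most $(2M)^22^kn^{-k/2}\le16(2n^{-3/8})^k=o(1)$.

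*(L2).* Fix $\mathcal U$ with $|\mathcal U|\le t\le\sqrt n$. A player is heavy with probability at most $p=2^kn^{-k/4}$, and $2Mp\le n^{-k/8}$. Hence at least $r$ players are heavy with probability at most $(2Mp)^r\le n^{-rk/8}$. There are at most $(m+1)^t\le n^{rk/16}$ choices of $\mathcal U$. So (L2) fails with probability at most $n^{-rk/16}=o(1)$.

*(L3).* Fix $c$, $\mathcal Z$ and $A$. The $M$ players of class $c$ meet the requirement independently, each with probability at least $(1-|\mathcal Z|/n)2^{-r}\ge n^{-k/32}/4$. All of them fail with probability at most $\exp(-n^{k/32}/4)$. With $y=k\log n$, the number of triples $(c,\mathcal Z,A)$ is at most
$$2(m+1)^{t+rk}(M+1)^r=\exp(O(y^2)).$$
So (L3) fails with probability at most $\exp\big(O(y^2)-2^{y/32}/4\big)=o(1)$.

For $m\ge m_0$, the three properties therefore hold together with positive probability. $\square$
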